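# Moment Matching Drives Isotonic Hawkes Processes to Criticality

Claude

*Autonomous unpublished manuscript*

## Abstract

Isotonic-Hawkes processes let the data choose the link function of a nonlinear Hawkes process. They are fitted by matching the cumulative event count to the integrated intensity in least squares. We determine what this objective learns, and find that the answer does not depend on the data. For every stationary ergodic event stream with finite energy and third moments, the fit over Lipschitz links converges almost surely to the *critical linear* Hawkes process, whenever the model class allows it. This limit has baseline zero, branching ratio one, and no influence between dimensions. For the exponential kernel we also treat arbitrary monotone links, including the step functions used by the learning algorithm, and obtain a sharp rate for near-minimizers. In particular, the published recovery guarantee for that algorithm fails.

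## 1. Introduction

Hawkes processes describe event streams in which past events change the rate of future ones. In a nonlinear Hawkes process, the rate is a link function applied to a weighted sum of triggering kernels. Wang et al. (2016) proposed to learn a monotone link together with the weights. Their criterion asks the integrated intensity up to the $i$-th event to be close to $i$, for every $i$.

The true intensity meets this requirement only up to a martingale, of size $\sqrt i$. This suggests a question: *can a wrong link track the count better than the true one, and if so, which link tracks it best?*

It is easy to find one that does better. If the kernel has unit mass, each event eventually adds exactly one to the integral of the kernel sum. The identity link with zero baseline therefore tracks the count with an error that does not grow. The difficulty is to show that nothing else in a nonparametric class can compete. For the exponential kernel, an infinite-dimensional family of non-monotone, non-Lipschitz links does equally well, so the shape of the class matters.

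We prove the following.

- **A universal limit.** Over uniformly Lipschitz classes, the fit converges to the critical linear model. This holds for general kernels, in any dimension, and for data that need not be Hawkes (Theorem 7).
- **Monotone links.** For the exponential kernel, every monotone link with loss at most $\sqrt n$ is within $O(\log\log n/\log n)$ of the identity on compact sets. This order is attained (Theorem 11).
- **Consequences.** Every iterate of the Isotonic-Hawkes algorithm has error bounded away from zero (Corollary 12). Fitted networks lose all edges between distinct nodes, and cutting the record into short sequences does not restore consistency (Section 5).

**Related work.** The only earlier analysis of this objective that we know is that of Wang et al. (2016), which adapts the Isotron (Kalai & Sastry, 2009; Kakade et al., 2011). Kopperschmidt & Stute (2013) prove consistency of a related minimum distance estimator, which averages independent replicates before squaring. Menon & Lee (2018) construct proper losses for nonlinear Hawkes processes, and Cao et al. (2024) show that certain score matching losses fail. Filimonov & Sornette (2015) trace apparent criticality to calibration problems and misspecification, whereas the effect here occurs under correct specification. Its linear analogue is that a regression in levels finds a cointegrating relation (Stock, 1987).

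Our rigidity step is related to positivity of asymptotic variances, known for counts of nonlinear Hawkes processes (Cheng & Wang, 2026) and for excursion sets of Poisson shot noise (Schulte & Trapp, 2022). It follows the scheme of coboundary theory (Livšic, 1971; Schmidt, 1977) and borrows the idea of linearizing a Lipschitz map by averaging (Lindenstrauss, 1964). Section 4.2 is a small-ball argument in the spirit of Mendelson (2015).

## 2. Preliminaries

**Kernels and features.** Events have types $1,\dots,U$. The kernel $\kappa\ge0$ vanishes on $(-\infty,0]$ and is bounded, continuous and nonincreasing on $(0,\infty)$. We assume

$$\kappa(t)<\kappa(0+)\ \text{ for } t>0,\qquad \int t\kappa(t)\,dt<\infty,\qquad \int\kappa(t)\,dt=1 .$$

The last condition is a normalization, absorbed by the weights. A configuration $\eta$ of events has features $x^\eta_t\in\mathbb R_+^U$, whose $v$-th coordinate is $\sum_{(s,v)\in\eta}\kappa(t-s)$. We use the $\ell_1$ norm, so $\int|x_t^\eta|\,dt$ is the number of events in $\eta$. We write $x_t$ for the features of the events observed after time $0$.

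**Regular processes.** The main assumption on the data is the insertion and deletion tolerance studied by Holroyd & Soo (2013).

**Definition 1.** *A stationary ergodic point process $N$ without simultaneous events is regular if $\mathbb E N((0,1])^3<\infty$ and $N$ has finite energy. Finite energy means that, for each bounded interval $I$, the law of $N|_{I^c}+\Pi$ is absolutely continuous with respect to that of $N$. Here $\Pi$ is an independent unit-rate Poisson process on $I\times\{1,\dots,U\}$.*

Every type in a regular process has positive rate.

**Lemma 2.** *A stationary Hawkes process with finite rates, strictly positive $G$-Lipschitz links, and real weights $\alpha^{vv'}$ is regular if the matrix $(G|\alpha^{vv'}|)$ has spectral radius below one.*

*Proof.* The process is ergodic and dominated by a subcritical linear Hawkes process (Brémaud & Massoulié, 1996, Theorem 7; Cheng & Wang, 2026, Proposition 2.1). The latter has all moments.

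Two nonexplosive point process laws with positive intensities are equivalent if $\sum_v\int(\sqrt{\lambda_v}-\sqrt{\lambda_v'})^2dt$ is finite along every path (Kabanov et al., 1976). Hence, given the past, the law of $N|_I$ is equivalent to that of $\Pi$. Deleting the events in $I$ changes later intensities by an integrable function, and $(\sqrt\lambda-\sqrt{\lambda'})^2\le|\lambda-\lambda'|$. So the law of the future is equivalent to what it would be if $I$ were empty. The law of $N$ is thus equivalent to the product of a law on $I^c$ and the law of $\Pi$. ∎

**Anti-concentration.** We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). Suppose $Y_j$ are i.i.d. and $\mathbb P(Y_1\notin A)\ge p$ for every closed interval $A$ of length $\delta$. Then, for $K\ge\delta$ and an absolute constant $C$,

$$\mathbb P(|Y_1+\dots+Y_\ell|\le K)\le \frac{CK}{\delta\sqrt{p\ell}}. \tag{1}$$

## 3. The Critical Model

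We first exhibit a model whose loss stays bounded. We then show that its tracking property is destroyed by every Lipschitz perturbation.

### 3.1. Moment Matching Objective

Fix a type $u$, let $t_1<t_2<\cdots$ be its positive event times, and put $t_0=0$. The link and weights enter only through $f(x)=g(\lambda_0+\alpha\cdot x)$. The objectives (7) and (14) of Wang et al. (2016) are

$$L_n(f)=\frac1n\sum_{i=1}^nR_f(t_i)^2,\qquad R_f(t)=N^u((0,t])-\int_0^tf(x_s)\,ds. \tag{2}$$

If $f^*(x_t)$ is the true intensity, the time change theorem makes $R_{f^*}(t_i)$ a sum of $i$ independent centered unit exponentials. Hence $\mathbb EL_n(f^*)=(n+1)/2$.

**Definition 3.** *The critical model is $f_c(x)=x^u$, the $u$-th coordinate of $x$.*

**Lemma 4.** *If $N$ is regular, then $\sup_nL_n(f_c)<\infty$ almost surely.*

*Proof.* With $\bar\kappa(t)=\int_t^\infty\kappa$, we have

$$R_{f_c}(t)=\sum_{0<t_i\le t}\bar\kappa(t-t_i).$$

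Put $\nu_k=N^u((k-1,k])$ and $c_j=\bar\kappa((j-1)_+)$, so that $\sum_{j\ge0}c_j<\infty$. The Hölder and Young inequalities give

$$nL_n(f_c)\le\sum_{k=1}^{\lceil t_n\rceil}\nu_k\Big(\sum_{j=0}^{k-1}c_j\nu_{k-j}\Big)^2\le\Big(\sum_jc_j\Big)^2\sum_{k=1}^{\lceil t_n\rceil}\nu_k^3 .$$

This is $O(n)$ by the ergodic theorem. ∎

### 3.2. Rigidity of the Integral

**Lemma 5.** *Let $\phi:\mathbb R_+^U\to\mathbb R$ be Lipschitz. If $\int_{\mathbb R}[\phi(x_t^\eta)-\phi(0)]\,dt=0$ for every finite configuration $\eta$, with repeated events allowed, then $\phi$ is constant.*

*Proof.* Assume $\phi(0)=0$ and define

$$D(z;y,y')=\phi(z+y+y')-\phi(z+y)-\phi(z+y')+\phi(z).$$

Then $|D|\le2\,\mathrm{Lip}(\phi)|y|$. For finite $\zeta,\eta,\eta'$, four applications of the hypothesis give

$$\int_{\mathbb R}D(x_t^\zeta;x_t^\eta,x_t^{\eta'})\,dt=0. \tag{3}$$

We choose $\zeta$ to erase the part of this integral after a given time $s$. Let $\zeta_k$ contain $k$ events of each type, at independent times distributed as $s+\mathrm{Exp}(1)$. For $t\le s$ its features vanish. For fixed $t>s$, the sequence $S_k=x_t^{\zeta_k}$ is a random walk with independent coordinates. Their steps are bounded, and the support of each step contains an interval, because $\kappa$ is continuous and nonconstant on $(0,t-s)$.

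We claim that $\mathbb ED(S_k;y,y')\to0$. We use Ornstein's coupling (Lindvall, 1992). In each coordinate, run a copy $S'$ independently of $S$ until $S'-S$ is within $\epsilon$ of that coordinate of $y$, and give both the same steps afterwards. This time is almost surely finite, since a centered nonlattice walk on the line visits every open interval (Chung & Fuchs, 1951). The function $\Psi(z)=\phi(z+y')-\phi(z)$ is bounded and Lipschitz, so

$$\limsup_k|\mathbb ED(S_k;y,y')|=\limsup_k|\mathbb E[\Psi(S_k+y)-\Psi(S_k')]|\le \mathrm{Lip}(\Psi)\,U\epsilon .$$

The claim follows.

Take expectations in (3) with $\zeta=\zeta_k$. Dominated convergence gives

$$\int_{-\infty}^sD(0;x_t^\eta,x_t^{\eta'})\,dt=0\qquad\text{for every }s.$$

The integrand is left-continuous, so it vanishes everywhere. Every point of $\mathbb R_+^U$ equals $x_0^\eta$ for some $\eta$, because $\kappa$ takes all values in $(0,\kappa(0+))$. Thus $\phi$ is additive, and hence linear. Configurations with one event show that each coefficient is zero. ∎

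**Lemma 6.** *Let $N$ be regular and $\phi$ be Lipschitz. If the variables $Z_h=\int_0^h\phi(x_t^N)\,dt$, $h\ge0$, form a tight family, then $\phi\equiv0$.*

*Proof.* Let $\theta_h$ be the time shift. By tightness, every sufficiently small $\xi>0$ satisfies $\operatorname{Re}\mathbb Ee^{i\xi Z_h}\ge1/2$ for all $h\ge0$. Apply the mean ergodic theorem to the unitary group $F\mapsto e^{i\xi Z_h}F\circ\theta_h$ and the constant function $1$. The limit $F$ is nonzero and satisfies $e^{i\xi Z_h}F\circ\theta_h=F$. By ergodicity $|F|$ is constant, and we normalize it to one. For each $b$, almost surely,

$$\exp\Big(i\xi\int_{-b}^b\phi(x_t^N)\,dt\Big)=F(\theta_{-b}N)\,\overline{F(\theta_bN)}. \tag{4}$$

Let $I=[-B,B]$, $N'=N|_{I^c}$ and $N''=N'+\Pi$. Both have laws absolutely continuous with respect to that of $N$, since $\Pi$ is empty with positive probability. So (4) holds for both.

Let $F_q$ be the conditional expectation of $F$ given the events in $[-q,q]$. If $\varrho$ is the density of the law of $N'$, stationarity gives

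$$\mathbb E|F-F_q|(\theta_bN')\le K\,\mathbb E|F-F_q|+2\,\mathbb E[\varrho;\varrho>K]$$

for every $K$. Hence the left side tends to zero as $q\to\infty$, uniformly in $b$. The same holds for $N''$. For $|b|>B+q$ we have $F_q(\theta_bN')=F_q(\theta_bN'')$. Therefore $F(\theta_bN')-F(\theta_bN'')\to0$ in probability as $|b|\to\infty$.

By (4), the absolutely convergent integral

$$\Delta=\int_{\mathbb R}\big[\phi(x_t^{N'}+x_t^\Pi)-\phi(x_t^{N'})\big]dt$$

satisfies $e^{i\xi\Delta}=1$ almost surely. Taking a sequence $\xi\to0$ gives $\Delta=0$.

The integral is continuous in the positions of the events of $\Pi$, which is independent of $N'$. So it also vanishes almost surely when $\Pi$ is replaced by any fixed finite $\eta$ in $I$. As $B\to\infty$ we have $x_t^{N'}\to0$ for each $t$, and dominated convergence yields the hypothesis of Lemma 5. Thus $\phi$ is constant, and tightness forces the constant to be zero. ∎

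## 4. Theoretical Analysis

### 4.1. Lipschitz Links

**Notations.** Put $\|f\|_*=\sup_x|f(x)|/(1+|x|^2)$. Convergence in this norm implies uniform convergence on compact sets. Our main result is the following.

**Theorem 7.** *Let $N$ be regular. Almost surely, every sequence $f_n$ with bounded Lipschitz constants and $\sup_nL_n(f_n)<\infty$ satisfies $\|f_n-f_c\|_*\to0$.*

*In particular, let $\mathcal C$ be any uniformly Lipschitz class whose closure contains $f_c$. If $\hat f_n$ minimizes $L_n$ over $\mathcal C$ up to a bounded error, then $\|\hat f_n-f_c\|_*\to0$ almost surely.*

The Isotonic-Hawkes class, with $g$ monotone and $G$-Lipschitz and $\|(\lambda_0,\alpha)\|\le W$, qualifies whenever $GW\ge1$.

*Proof.* Write $\tilde x_t=x_t^N$ and $\chi_K(z)=\min(1,|z|/K)$. Let $t^+$ be the first type-$u$ event at or after $t$, and put $V_t=\int_t^{t^+}(1+|\tilde x_s|)\,ds$.

We first choose an event of probability one. On it, $\int_0^\infty|\tilde x_t-x_t|\,dt$ is finite, because its mean is a constant times $\int\bar\kappa$. The ratio $t_n/n$ has a positive finite limit. The ergodic theorem holds for $|\tilde x_t|^2$ and for $\mathbb I[V_t>\sqrt K]$, $K\in\mathbb N$. Finally, for all $K\in\mathbb N$ and rational $h>0$,

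$$\frac1T\int_0^T\chi_K\Big(\int_t^{t+h}\phi(\tilde x_s)\,ds\Big)dt\to\mathbb E\chi_K\Big(\int_0^h\phi(\tilde x_s)\,ds\Big) \tag{5}$$

for a countable $\|\cdot\|_*$-dense set of Lipschitz functions $\phi$. Since the time averages of $|\tilde x_t|^2$ are bounded, (5) then holds for all Lipschitz $\phi$ simultaneously.

Fix such a realization. Constants $C$ may depend on it and on the sequence $f_n$, but not on $n,h,K$. Put $\phi_n=f_n-f_c$ and

$$A_n(t)=\int_0^t\phi_n(\tilde x_s)\,ds=R_{f_c}(t)-R_{f_n}(t)+O(1).$$

Lemma 4 and the hypothesis give

$$\sum_{i\le n}|A_n(t_i)|\le Cn. \tag{6}$$

In particular $|A_n(t_n)|\le Cn$, so the Lipschitz bound gives $|\phi_n(0)|\le C$. By Arzelà–Ascoli, every subsequence has a further subsequence converging in $\|\cdot\|_*$ to a Lipschitz $\phi$. It suffices to prove $\phi=0$.

We have $|A_n(t)-A_n(t^+)|\le CV_t$ and $t^+-t\le V_t$. Therefore

$$\chi_K(A_n(t))\le\mathbb I[V_t>\sqrt K]+\frac C{\sqrt K}+\mathbb I[t^+-t\le\sqrt K]\,\frac{|A_n(t^+)|}K .$$

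Integrating and using (6),

$$\limsup_n\frac1{t_n}\int_0^{t_n}\chi_K(A_n(t))\,dt\le\epsilon_K:=\mathbb P(V_0>\sqrt K)+\frac C{\sqrt K}.$$

Now $\chi_K$ is subadditive, and $\int_t^{t+h}\phi_n(\tilde x_s)\,ds=A_n(t+h)-A_n(t)$. Passing to the limit along the subsequence shows that the right side of (5) is at most $2\epsilon_K$. This holds for all rational $h$, and hence for all $h$. Since $\epsilon_K\to0$, Lemma 6 gives $\phi=0$.

The second assertion follows because $\inf_{\mathcal C}L_n\le L_n(f_c)$. ∎

Finite energy cannot simply be dropped. For a randomly shifted integer lattice, $f\equiv1$ also has bounded loss.

### 4.2. Monotone Links

The algorithm of Wang et al. (2016) fits step functions, to which Theorem 7 does not apply. We treat them for the kernel used in their simulations. In Sections 4.2 and 4.3, $U=1$ and $\kappa(t)=e^{-t}$ for $t>0$. The process starts from an empty history and has intensity $f^*(x_t)$, where

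$$0<\underline\lambda\le f^*(y)\le a+\rho y,\qquad 0<\rho<1. \tag{7}$$

The state $x_t$ is Markov. It jumps by one at events, and $\log x_t$ decreases at unit speed between them.

**Notations.** Write $x_i=x_{t_i}$ and $X^*=\sup_{t\le t_n}x_t$. Set

$$r=\Big\lfloor\frac{\log n}{1000\log\log n}\Big\rfloor,\qquad\delta=r^{-4},\qquad\mathcal B=\{\delta+j/2:\ j=0,\dots,2r+10\}.$$

A *passage* through $b$ is a time at which $x_t=b$. The *grid* is $\{\exp(jn^{-12}):j\in\mathbb Z,\ |j|\le n^{14}\}$. Constants depend only on (7), $n$ is large, and "with high probability" means with probability tending to one.

**Lemma 8.** *With high probability:*

*(a) $n/\log n<t_n\le2n/\underline\lambda$, $t_1\le\log n$ and $X^*\le C\log n$.*

*(b) The gaps $t_i-t_{i-1}$, $i\le n$, and the distances between $\log x_2,\dots,\log x_n$ all exceed $n^{-5}$.*

*(c) Before $t_n$, the state spends time at most $C\log n$ in any interval containing at most one of $x_1,\dots,x_n$.*

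*(d) Each $b\in\mathcal B$ has at least $2n^{0.99}$ passages before $t_n$.*

*Proof.* (a) Since $\int_0^Tx_t\,dt\le N((0,T])$, we have $\mathbb EN((0,T])\le aT/(1-\rho)$. Markov's inequality bounds $t_n$ below, and comparison with a Poisson process bounds $t_1$ and $t_n$ above. The generator applied to $e^{\gamma y}$ is at most

$$M_\gamma=\sup_{y\ge0} e^{\gamma y}\big[(e^\gamma-1)f^*(y)-\gamma y\big],$$

which is finite for small $\gamma>0$. Optional stopping gives

$$\mathbb P\big(\sup\nolimits_{t\le T}x_t>K\big)\le(1+M_\gamma T)e^{-\gamma K}, \tag{8}$$

and this bounds $X^*$.

(b) Given the past, $t_i-t_{i-1}$ has density at most $a+n$. So does $\log x_i=\log(1+x_{i-1})-(t_i-t_{i-1})$. Take a union bound.

(c) By (a), the state stays in the range of the grid during $(t_1,t_n]$. It spends time at most $n^{-11}$ in each grid cell. For a fixed interval, the probability of accumulating time $29\underline\lambda^{-1}\log n$ there before any event fires from it is at most $n^{-29}$. There are $O(n^{28})$ intervals with grid endpoints. The visited part of any interval in (c) is covered by $\{0\}$, two event-free grid intervals and a bounded number of cells.

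(d) Divide $[0,n/\log n]$ into trials of length $\log^2n$. Until $t_n$ the state is at most $n$. In each trial consider three successive steps.

1. At least $3r$ events occur in the first unit of time, lifting the state above $3r/e>r+6$. This has conditional probability at least $e^{-\underline\lambda}\underline\lambda^{3r}/(3r)!\ge n^{-0.004}$.
2. After a further time $C\log n$, the state is below a constant. This has probability at least $1/2$, because the mean state after time $s$, starting from $y$, is at most $ye^{-(1-\rho)s}+a/(1-\rho)$.
3. No event occurs until the state is below $\delta$. This has probability at least $\delta^C$.

Call a trial successful if all three occur, or if $t_n$ has occurred by its end. Its conditional success probability is at least $n^{-0.005}$. Binomial comparison gives at least $2n^{0.99}$ successes with high probability. By (a), each contains a passage through every level in $\mathcal B$. ∎

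The same steps, with the waiting time adapted to the state, show that each level is passed infinitely often.

An event at state $y$ makes the path descend once more through $[y,y+1]$. Its net contribution to $R_f$ is

$$\psi_f(y)=1-\int_y^{y+1}\frac{f(z)}z\,dz .$$

This vanishes whenever $f(z)/z$ has period one and mean one, which gives the family mentioned in the introduction. Monotonicity limits these oscillations. Call $f$ *balanced* if $\{y\in[\delta,r+5]:|\psi_f(y)|>\delta\}$ has measure at most $\delta$.

**Lemma 9.** *A balanced nondecreasing $f$ satisfies $|f(z)-z|\le4(1+z)/r$ on $[4/r,r+1]$.*

*Proof.* Call $y$ good if $|\psi_f|\le\delta$ on $(y+\mathbb Z)\cap[\delta,r+5]$. Every interval of length $1/r$ contains a good point. Let $q(y,y')$ be the average of $f(z)/z$ over $[y,y']$. When it is positive, monotonicity gives

$$f(y)\le y'q(y,y'),\qquad f(y')\ge y\,q(y,y'). \tag{9}$$

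For $z\in[r,r+3]$, apply (9) with $y'=y+1$ and a good $y$, taken first in $[z,z+1]$ and then in $[z-2,z-1]$. This gives $|f(z)/z-1|\le3/r$.

Next let $y<y'$ be good, with $\delta\le y\le r+2$ and $1/r\le y'-y\le3/r$. Translating $[y,y']$ by one changes its integral of $f(z)/z$ by $\psi_f(y)-\psi_f(y')$. At most $r$ translations bring it inside $[r,r+3]$. Hence

$$|q(y,y')-1|\le3/r+2\delta r^2\le4/r .$$

For $z\in[4/r,r+1]$, choose such pairs in $[z-3/r,z]$ and in $[z,z+3/r]$. Then (9) gives

$$(z-3/r)(1-4/r)\le f(z)\le(z+3/r)(1+4/r). \qquad∎$$

Let $\tau_0<\tau_1<\cdots$ be the passages through a level $b$. For fixed bounded $f$, the cycle increments $Y_j=R_f(\tau_j)-R_f(\tau_{j-1})$ are i.i.d. by the strong Markov property.

**Lemma 10.** *If $f$ is bounded and not balanced, there is $b\in\mathcal B$ such that $\mathbb P(|Y_1+\dots+Y_\ell|\le K)\le r^CK/\sqrt\ell$ for all $K,\ell\ge1$.*

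*Proof.* Choose $b$ so that $E=\{y\in(b,b+1/2):|\psi_f(y)|>\delta\}$ has measure at least $\delta/(3r)$. Put

$$p(z)=\frac{f^*(z)}z\exp\Big(-\int_z^{z+1}\frac{f^*(y)}y\,dy\Big).$$

By (7), $p\ge r^{-C}$ on $[\delta/2,r+6]$.

A cycle with exactly one event, at state $z\in(b-\delta/2,b)$, has density $p(z)$ and increment $\psi_f(z)$. A cycle with exactly two events, at $z$ and then at $y\in E$, has density $p(z)p(y)$ and increment $\psi_f(z)+\psi_f(y)$. No interval $A$ of length $\delta$ contains both increments. Therefore

$$\mathbb P(Y_1\notin A)\ge\int_{b-\delta/2}^bp(z)\,dz\cdot\min\Big(1,\int_Ep(y)\,dy\Big)\ge r^{-C}.$$

Apply (1). ∎

**Theorem 11.** *With high probability, every nondecreasing $f:[0,\infty)\to\mathbb R$ with*

$$L_n(f)\le\sqrt n,\qquad\int_0^{t_n}|f(x_t)|\,dt\le n\log^3n \tag{10}$$

*satisfies $|f(z)-z|\le5(1+z)/r$ for all $z\in[5/r,r]$. For $f\ge0$, the second condition follows from the first.*

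*If $f^*$ is bounded, the order $1/r$ is sharp: with high probability some nondecreasing $f\ge0$ has $L_n(f)\le\log^2n$ and $f(1/4)-1/4\ge\log\log n/(128\log n)$.*

*Proof.* If $f\ge0$ and $L_n(f)\le\sqrt n$, the integral in (10) equals $n-R_f(t_n)\le n+n^{3/4}$. Now work on the event of Lemma 8, and let $f$ satisfy (10).

*Step 1: discretization.* Clip $f$ to $[-n^{10},n^{10}]$ to obtain $f_1$. This affects at most two of the intervals $(t_{i-1},t_i]$, $2\le i\le n$. Indeed, the time spent in $\{|f|>n^{10}\}$ is below $n^{-8}$, while each interval is longer than $n^{-5}$. All intervals that meet $\{f<-n^{10}\}$ thus have values of $\log x_i$ within $n^{-8}$ of one another. All that meet $\{f>n^{10}\}$ have $\log(1+x_{i-1})$ within $n^{-8}$ of $\log X^*$, and $X^*>r$ by (d). By (b), there is at most one interval of each kind.

Put $\sigma=n^{-0.35}$. Round the argument of $f_1$ down to the grid, extending by constants outside its range. Then round the value toward zero into $\{0\}\cup\{\pm\sigma(1+\sigma)^k:k\ge0\}$. The result $\tilde f$ is nondecreasing and has $O(\sigma^{-1}\log n)$ possible values. It therefore belongs to a deterministic family of size $\exp(n^{0.35+o(1)})$.

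By monotonicity, the first rounding costs at most $2n^{10}n^{-12}$ per interval. The second changes a value $v$ by at most $\sigma(1+|v|)$. Hence

$$\int_{t_1}^{t_n}|f_1-\tilde f|(x_t)\,dt\le2/n+\sigma(t_n+n\log^3n+1)=n^{0.65+o(1)}. \tag{11}$$

*Step 2: many blocks have small increments.* Fix any $b\in\mathcal B$. Each interval $(t_{i-1},t_i]$ contains at most one passage $\tau$, and

$$|R_f(\tau)|\le|R_f(t_i)|+1+\int_{t_{i-1}}^{t_i}|f(x_t)|\,dt .$$

So the sum of $|R_f(\tau)|$ over passages before $t_n$ is at most $2n^{5/4}$. Set $\ell=\lceil n^{0.6}\rceil$ and $m=\lfloor n^{0.39}\rfloor$. By (d), some offset $0\le j<\ell$ satisfies

$$\sum_{k=0}^m|R_f(\tau_{j+k\ell})|\le2n^{0.65}.$$

These times delimit $m$ blocks, of which at most four are affected by clipping. By (11), the absolute increments of $R_{\tilde f}$ over the other blocks sum to at most $n^{0.65+o(1)}$. Thus at least $m/2$ blocks have absolute increment at most $n^{0.27}$.

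*Step 3: union bound.* Fix an unbalanced member of the deterministic family, its level $b$ from Lemma 10, and an offset $j$. Its block increments are independent. The conclusion of Step 2 therefore has probability at most

$$2^m(r^Cn^{-0.03})^{m/2}\le2^{-m}.$$

Since $\ell\exp(n^{0.35+o(1)})2^{-m}\to0$, with high probability $\tilde f$ is balanced for every $f$ satisfying (10). Apply Lemma 9 to $\tilde f$. Both roundings are polynomially small, so monotonicity gives the stated bound for $f$.

*Step 4: sharpness.* Let $f^*$ be bounded, $\gamma=\frac12\log\log n$ and $K=4\log n/\log\log n$. Then $M_\gamma\le\exp(e^\gamma\sup f^*)=n^{o(1)}$, so (8) gives $X^*\le K$ with high probability. Define

$$f(y)=y\Big(1+\frac{\sin2\pi y}{8K}\Big)\quad(0\le y\le K),$$

and keep $f$ constant beyond $K$. Differentiation shows that $f$ is nondecreasing. The function $H(y)=y+(1-\cos2\pi y)/(16\pi K)$ satisfies $H(y+1)=H(y)+1$, and $yH'(y)=f(y)$ on $[0,K]$. Following the path gives $R_f(t_i)=H(x_i)+1\in[1,K+2]$. Finally, $f(1/4)-1/4=1/(32K)$. ∎

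### 4.3. The Isotonic-Hawkes Algorithm

Partition $[0,\infty)$ into intervals $I_1,\dots,I_n$ with $x_j\in I_j$, under any convention. When the current weight $\hat\alpha$ is positive, the link update in Algorithm 3 of Wang et al. (2016) minimizes $L_n$ over nondecreasing functions constant on these cells. When $\hat\alpha\le0$, its fitted values are nonincreasing in $x_j$. We take the update to be solved exactly. Their error measure is

$$\varepsilon(\hat f)=\frac1n\sum_{i=1}^n\big(\hat f(x_i)-f^*(x_i)\big)^2 .$$

**Corollary 12.** *Let $f^*$ satisfy (7) and be continuous, nondecreasing and nonconstant. There is $c>0$ such that, with high probability, every link update produced by the algorithm has $\varepsilon(\hat f)\ge c$.*

*Proof.* We first check that every open interval in $(0,\infty)$ contains a positive limiting fraction of the $x_i$. From state $y$, this chain has a positive transition density on $(0,y+1)$. For bounded $y$, the density is uniformly bounded below on $[1/2,1]$. So the chain is irreducible and bounded sets are small. For $d<y+1$,

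$$\mathbb P(y+1-x_{i+1}>d\mid x_i=y)\ge\exp\big(-d[\rho+a/(y+1-d)]\big).$$

By Fatou's lemma, the upper limit of its drift as $y\to\infty$ is at most $1-1/\rho<0$. Foster's criterion and the law of large numbers for positive Harris chains give the claim (Meyn & Tweedie, 2009, Chapters 11 and 17).

Choose two such intervals on which the values of $f^*$ are separated. A nonincreasing fit is uniformly far from $f^*$ on at least one of them. This settles the case $\hat\alpha\le0$.

Suppose $\hat\alpha>0$. By Lemma 8, the step function equal to $x_j$ on $I_j$ differs from $f_c$ by at most $CX^*\log n$ in absolute integral along the path. Since $R_{f_c}(t_i)=x_i+1$, it follows that $L_n(\hat f)\le C\log^4n$. If $\varepsilon(\hat f)\le1$, then $\sum_j|\hat f(x_j)|\le Cn\log n$, and Lemma 8(c) gives the second condition in (10). Theorem 11 now yields $\hat f\le3\underline\lambda/4$ on $[\underline\lambda/4,\underline\lambda/2]$, where $f^*\ge\underline\lambda$. ∎

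The corollary covers the *Linear* and *Sigmoid* configurations of Wang et al. (2016). Their Theorem 6 asserts that some iterate has error $O((\log n/n)^{1/3})$. Read as a statement about Isotonic-Hawkes data, as intended there, it is false.

The problem lies in treating the residual as regression noise. Their equation (6) identifies $\mathbb E[N_i\mid\mathcal H_{t_i}]$ with the compensator, although $N_i=i$ is deterministic. Their Lemmas 3 and 4 also assume bounds on two quantities, the elapsed time and the martingale variation, that grow linearly. Our results are asymptotic and concern the stated objective. We make no claim about the implementation behind their experiments.

## 5. Extensions

**Diffusion networks.** Consider the multi-dimensional class described after Theorem 7, and let $\alpha$ be a limit point of the fitted weights for node $u$. If $\alpha\cdot d=0$, then along the corresponding subsequence

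$$|\hat f_n(x+d)-\hat f_n(x)|\le G|\hat\alpha_n\cdot d|\to0 .$$

Theorem 7 forces $d^u=0$, so $\alpha$ is a multiple of the $u$-th basis vector. Hence $\hat\alpha_n^{uv}\to0$ almost surely for every $v\ne u$, whatever the true network is.

**Short sequences.** One might restart the count every $m$ events. With $\beta(i)=m\lfloor(i-1)/m\rfloor$, the objective becomes

$$L_{n,m}(f)=\frac1n\sum_{i\le n}\big(R_f(t_i)-R_f(t_{\beta(i)})\big)^2 .$$

**Proposition 13.** *Let $N$ be as in Lemma 2, with type-$u$ intensity $f^*(x_t^N)$. Let $\hat f_n$ minimize $L_{n,m}$ over a uniformly Lipschitz class containing $f_c$ and $cf^*$ for all $c\in[0,1]$. If $m=m_n\to\infty$, then $\|\hat f_n-f_c\|_*\to0$ in probability. If $m$ is fixed, then $\liminf_n\|\hat f_n-f^*\|_*>0$ almost surely.*

*Proof.* Under the Palm law of type-$u$ events, $R_{f_c}(t_i)$ is dominated by the stationary sequence $\sum_{-\infty<j\le i}\bar\kappa(t_i-t_j)$. This has finite second moment by the estimate in Lemma 4. The law of the observed gaps is absolutely continuous with respect to their Palm law. So $L_{n,m}(f_c)$ is bounded in probability, uniformly in $n$ and $m$.

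Let $m\to\infty$. Along any subsequence where this loss is bounded, repeat the proof of Theorem 7 with $A_n$ restarted in each block. Inequality (6) still holds, and summing over block ends bounds $\phi_n(0)$. The increment identity fails only within distance $h$ of a restart, which is a fraction $O(h/m)$ of the time. Hence $\hat f_n\to f_c$ along every such subsequence, proving the first assertion.

For fixed $m$, time change and the law of large numbers give

$$L_{n,m}(cf^*)\to\frac1m\sum_{i=1}^m\big((1-c)^2i^2+c^2i\big).$$

This is smaller for $c$ just below one than for $c=1$. If $\hat f_n\to f^*$ along a subsequence, then $\int_0^{t_n}|\hat f_n-f^*|(x_t)\,dt=o(n)$. Truncating the squares, and then removing the truncation, gives $\liminf L_{n,m}(\hat f_n)\ge\lim L_{n,m}(f^*)$ along it. This contradicts minimality. ∎

**Local objectives.** The collapse is a property of the loss. For Hawkes data as in Lemma 2, the usual least-squares contrast $T^{-1}[\int_0^Tf(x_t)^2dt-2\sum_{t_i\le T}f(x_{t_i})]$ (Hansen et al., 2015) has population value $\mathbb E(f-f^*)^2-\mathbb E(f^*)^2$, which is minimized by the truth. Nothing here prevents learning an Isotonic-Hawkes model with such a loss.

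## 6. Conclusion

Cumulative moment matching rewards a model for reproducing events that have already occurred. Among Lipschitz functions of Hawkes features, exactly one does so with bounded loss, and the estimator converges to it on all regular data. For the univariate exponential model, monotonicity alone forces the same limit, with a sharp logarithmic rate for near-minimizers. We have not extended this last result to other kernels, nor identified the limit for classes that stay a positive distance from the critical model.
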